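\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A note on adjusting $R^2$ without assuming a model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an explicit lower confidence bound on the error of the best linear predictor that is valid for every distribution. Under moment and leverage conditions it converges to that error, even when the number of covariates is any fixed fraction, below one, of the sample size.
\end{abstract}

\section{Background}

A regression fitted with many covariates looks better than it is, and its $R^2$ is usually adjusted for this. Given $n$ independent copies $(x_i,y_i)$ of a point $(x_0,y_0)\in\mathbb R^d\times\mathbb R$, the adjustment aims at $1-v/\mathrm{Var}(y_0)$, where
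\[
 v=\inf_\theta \E(y_0-x_0\T\theta)^2
\]
is the error of the best linear predictor. An intercept counts as a covariate. Write $X$ for the design matrix, $H$ for the projection onto its column space, and $r=y-Hy$ for the residuals. Plain $R^2$ estimates $v$ by $\norm r^2/n$, and adjusted $R^2$ by $\norm r^2/(n-d)$~\cite{Ezekiel}.

The factor $n/(n-d)$ comes from a model, and can be wrong without one. Suppose that with probability $1/2$ we have $x_0=0$ and $y_0=\pm1$, and that otherwise $x_0$ is standard Gaussian and $y_0=0$. For $d=n/3$ the adjusted estimate converges to $3v/2$. Consistent estimates for $d$ proportional to $n$ are known for Gaussian or independent components~\cite{Dicker,Zheng}, for a linear conditional mean~\cite{Kline}, and for a known or well-conditioned covariance~\cite{Kong}.

M\"uller, Luo and Barber~\cite{Muller} ask what can be certified with no assumptions at all. Call a statistic $L\ge0$ \emph{valid} at level $\alpha\in(0,1)$ if $\Pr(L\le v)\ge1-\alpha$ for \emph{every} distribution. They derive valid bounds from the training error, as is also done in stochastic programming~\cite{Mak}, and they prove a hardness result for $d$ much larger than $n$. A bound that lies below the training error certifies at most the fraction $1-d/n$ of $v$ on large Gaussian samples. To our knowledge, it has been open whether any valid bound recovers the rest. We show that one does.

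Our starting point is an observation of \v{Z}liobait\.e and Tatti~\cite{ZT}. By translating the outputs, they show that the leave-one-out residuals of the constant predictor are exactly $n/(n-1)$ times its ordinary residuals. To see why this helps, let $\xi_i=y_i-x_i\T\theta^*$ be the errors of the best linear predictor, and let $e_i$ be the cross-validated residuals of any linear fit. Since $\E\xi_ix_i=0$, the product $\xi_ie_i$ has mean $v$ given the training data. We cannot observe $\xi$. However, if $X\T e=0$, then translating $\xi$ by $X\theta^*$ has no effect, and $\xi\T e=y\T e=r\T e$. The identity in~\cite{ZT} gives this orthogonality for the constant predictor. For least squares it fails in general, because the factor becomes $1/(1-H_{ii})$ and varies between points.

\section{Balanced $R^2$}

We restore the orthogonality by weighting the points. For a positive vector $\sigma$, let
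\[
 G(\sigma)=\sum_i x_ix_i\T/\sigma_i,\qquad h_i(\sigma)=x_i\T G(\sigma)^{-1}x_i/\sigma_i .
\]
Fix $\eps\in(0,1]$, and let $\tau$ be the solution of
\begin{equation}\label{eq:tau}
 \tau_i=1+\eps-h_i(\tau)\quad\text{for all } i.
\end{equation}
It is unique, and is found by concave maximization. The \emph{balanced fit} is $\hat\theta=G(\tau)^{-1}\sum_i x_iy_i/\tau_i$. If $X$ has rank below $d$, we set $\tau_i=1$ and $\hat\theta=0$. The normal equations say that $X\T a=0$, where
\[
 a_i=(y_i-x_i\T\hat\theta)/\tau_i .
\]
If $\eps$ were zero and the weights were held fixed, $a_i$ would be exactly the leave-one-out residual. Our estimates are
\[
 \hat v=\frac1n\sum_i\frac{(y_i-x_i\T\hat\theta)^2}{\tau_i},\qquad
 R^2_{\mathit{bal}}=1-\frac{\hat v}{\sum_i(y_i-\bar y)^2/(n-1)} .
\]
For equal leverages and $\eps\to0$ this is the usual adjusted $R^2$.

To obtain a valid bound, split the indices into $K$ folds of nearly equal size, $2\le K\le n$. Let $e_i$ be the residual at point $i$ of the balanced fit computed, weights included, without the fold of $i$. Fix $\eta\in(0,1]$, and put
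\begin{gather*}
 m=\lceil 8K\eta^{-4}\log(2/\alpha)\rceil,\qquad
 g=1-\max_i H_{ii}-m\max_{i\ne j}|H_{ij}|,\\
 \Delta=g^{-1/2}\Bigl(\norm r+\sqrt{2|r\T e|}\Bigr)\Bigl(\sqrt m\,\norm e_\infty+2\norm{He}\Bigr).
\end{gather*}
The bound is
\begin{equation}\label{eq:L}
 L=\frac{\max\{0,\ r\T e-\eta\norm e^2/2-\Delta\}}{(1+\eta)n},
\end{equation}
with $L=0$ if $g\le0$. The term $\norm{He}$ charges for whatever orthogonality is missing.

We will show that $L$ is always valid, and that it is asymptotically exact for \emph{regular} sequences of distributions. This means that the second moment matrix of $(x_0,y_0)$ is finite and invertible, and that for some fixed $q>4$, $\kappa\ge1$ and $\delta\in(0,1)$,
\begin{gather}
 (\E|f|^q)^{1/q}\le\kappa(\E f^2)^{1/2}\quad\text{for every linear form $f$ in $(x_0,y_0)$},\label{eq:mom}\\
 n\Pr\bigl(x_0\T\Sigma^{-1}x_0>(1-\delta)n\bigr)\to0,\quad\text{where }\Sigma=\E x_0x_0\T .\label{eq:lev}
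\end{gather}
For such sequences, with
\begin{equation}\label{eq:par}
 K=\lceil\exp\sqrt{\log n}\,\rceil,\qquad \eps=\eta=K^{-1/9},
\end{equation}
both $L/v$ and $\hat v/v$ tend to one in probability. The regression function may be nonlinear, the noise heteroscedastic, the leverages unequal, and $\Sigma$ unknown and arbitrarily ill-conditioned. The example in Section~1 is regular.

Standard Gaussian data are regular when $d/n\to\gamma<1$. When $\gamma>1$, we will show that no valid bound is consistent for them. The threshold is therefore $\gamma=1$. We do not treat the boundary case, and we have not tuned Eq.~\eqref{eq:par} for rates or for small samples.

Several ingredients are borrowed. Testing a candidate parameter against a fit on held-out data is the idea of universal inference~\cite{Wasserman}; our competitor moves \emph{away} from the fit. Folds are combined by convexity, as in~\cite{Blum}. Eq.~\eqref{eq:tau} is akin to regularized Lewis weights~\cite{Lee}. The ideal weights in Proposition~\ref{prop:res} were used in~\cite{Niu} to debias inverses of sampled matrices, and its proof is a standard deterministic-equivalent argument; see, for example,~\cite{Louart}.

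\section{How this works}

We begin with validity, which uses nothing about the weights.

\begin{proposition}\label{prop:valid}
For every distribution, and for all $n$, $d$, $K$, $\eps$ and $\eta$ as above, $\Pr(L\le v)\ge1-\alpha$.
\end{proposition}

\begin{proof}
We may assume $v<\infty$. It is enough to show $\Pr(L\le s)\ge1-\alpha$ for each $s>v$. Put
\[
 b=2ns/m,\qquad \phi(t)=\min(t^2,b),\qquad \mu=\inf_\theta\E\phi(y_0-x_0\T\theta)<s .
\]
Fix $\theta$ with $\E\phi(y_0-x_0\T\theta)\le\min(s,\mu+\eta^2s/5)$, and write
\[
 \zeta=y-X\theta,\qquad A=\frac1n\sum_i\phi(\zeta_i),\qquad
 B=\frac1n\sum_i\phi\bigl((1+\eta)\zeta_i-\eta e_i\bigr).
\]

We first compare $A$ and $B$ with $\mu$. The terms of $A$ lie in $[0,b]$ and have variance at most $bs$. Since $\log(2/\alpha)/m\le\eta^4/16$, Bernstein's inequality gives, with probability at least $1-\alpha/2$,
\[
 A\le\E A+\eta^2s/2+\eta^4s/24\le\mu+\eta^2s .
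\]
Let $\theta^I$ be the fit without fold $I$. Within this fold, $B$ scores the linear predictor $(1+\eta)\theta-\eta\theta^I$. Given the other folds, its terms are therefore independent variables $W\in[0,b]$ with mean at least $\mu$. By convexity, for $\lambda\ge0$,
\[
 \E \exp(-\lambda W)\le1-\mu(1-\exp(-\lambda b))/b\le\exp(-\lambda\mu+\lambda^2bs/2).
\]
As $|I|\ge n/(2K)$, the fold average $B_I$ satisfies $\E\exp(\lambda(\mu-B_I))\le\exp(\lambda^2bsK/n)$. By Jensen's inequality, so does $B$. Hence
\[
 \Pr(B<\mu-\eta^2s)\le\exp(-m\eta^4/(8K))\le\alpha/2 .
\]
From now on we work on the event, of probability at least $1-\alpha$, where $A\le(1+\eta^2)s$ and $B-A\ge-2\eta^2s$.

Write $\zeta=z+z'$, where $z'$ holds the coordinates with $\zeta_i^2>b$. There are at most $nA/b\le m$ of them, and $\norm z^2\le(1+\eta^2)ns$. At these coordinates $\phi(\zeta_i)$ is already maximal, so
\[
 -2\eta^2ns\le n(B-A)\le\norm{(1+\eta)z-\eta e}^2-\norm z^2 .
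\]
Expanding, and using $(2+\eta)(1+\eta^2)+2\eta\le2(1+\eta)^2$, we get
\begin{equation}\label{eq:ze}
 z\T e\le(1+\eta)ns+\eta\norm e^2/2 .
\end{equation}

It remains to remove the unknown $\theta$. Suppose that $L>s$. Then $g>0$ and $\norm z^2\le2ns\le2r\T e$. Since $(I-H)\zeta=r$, Gershgorin's theorem on the support of $z'$ gives
\[
 \sqrt g\,\norm{z'}\le\norm{(I-H)z'}\le\norm r+\norm z .
\]
Using also $g\le1$,
\[
 r\T e-z\T e=(z')\T e-\zeta\T He\le\sqrt m\,\norm{z'}\norm e_\infty+(\norm z+\norm{z'})\norm{He}\le\Delta .
\]
Together with Eq.~\eqref{eq:ze} this yields $L\le s$, a contradiction.
\end{proof}

We turn to the weights. Suppose that a set $I$ of points is deleted and the remaining design has rank $d$. Let $\tau'$, $G'$ and $\theta^I$ be the weights, weighted Gram matrix and balanced fit of the remaining points. Define $w_j=-1$ for $j\in I$, and $w_j=\tau_j/\tau'_j-1$ otherwise. When $I=\{i\}$, also define
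\[
 b_{ij}=x_i\T (G')^{-1}x_j,\qquad \beta_i=\sum_{j\ne i}b_{ij}^4 .
\]

\begin{proposition}\label{prop:weights}
Let $X$ have rank $d$. The function $\Lambda(\sigma)=\log\det G(\sigma)+\sum_i\log\sigma_i$ is concave, and Eq.~\eqref{eq:tau} has a unique solution, which lies in $[\eps,2]^n$. For $I$ as above,
\begin{equation}\label{eq:del}
 \theta^I-\hat\theta=(G')^{-1}\sum_jx_jw_ja_j,\qquad \norm w^2\le17\eps^{-6}|I| .
\end{equation}
If $I=\{i\}$, then $\sum_{j\ne i}w_j^2\le16\eps^{-10}\beta_i$.
\end{proposition}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of $\ker X\T$. By Jacobi's identity for complementary minors,
\[
 \Lambda(\sigma)=\log\det(V\T\diag(\sigma)V)+\log\det X\T X,
\]
which is concave. Thus $\Lambda_\eps=\Lambda+\sum_i(\eps\log\sigma_i-\sigma_i)$ is strictly concave. It tends to $-\infty$ as any coordinate tends to $0$ or $\infty$, so it has exactly one stationary point. Since $\partial_i\Lambda=(1-h_i)/\sigma_i$, stationarity is Eq.~\eqref{eq:tau}. The range follows from $0\le h_i\le1$.

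We have $G'(\theta^I-\hat\theta)=\sum_{j\notin I}x_j\tau_ja_j/\tau'_j$. Subtracting $X\T a=0$ gives the identity in Eq.~\eqref{eq:del}.

Let $\tilde\tau$ equal $\tau$ on $I$ and $\tau'$ elsewhere. For $j\notin I$, let $t_j$ be the leverage of point $j$ in the reduced fit minus $h_j(\tilde\tau)$. Adding points lowers leverages, and leverages sum to $d$. Hence $0\le t_j\le1$ and $\sum t_j\le|I|$. Eq.~\eqref{eq:tau} for $\tau'$ gives $\partial_j\Lambda_\eps(\tilde\tau)=t_j/\tau'_j$. On $(0,2]^n$ the function $\Lambda_\eps$ is $\eps/4$-strongly concave, and $\tau-\tilde\tau$ vanishes on $I$. Therefore $\norm{\tau-\tilde\tau}\le4\eps^{-2}\norm t$, and
\[
 \sum_{j\notin I}w_j^2\le16\eps^{-6}\norm t^2 .
\]
In general $\norm t^2\le|I|$. For $I=\{i\}$, the Sherman--Morrison formula gives $t_j=b_{ij}^2/(\tau'_j(\tau_i+b_{ii}))\le\eps^{-2}b_{ij}^2$.
\end{proof}

In the next three propositions we use Eq.~\eqref{eq:par}, assume Eq.~\eqref{eq:mom} with $4<q\le6$, and assume
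\begin{equation}\label{eq:norm}
 \Sigma=I,\qquad \E x_0y_0=0,\qquad \E y_0^2=1,\qquad \norm{x_0}^2\le(1-\delta)n\ \text{ a.s.}
\end{equation}
In particular $v=1$ and $d\le n$. The sample size is taken large. Positive constants $c$ and $C$ depend only on $q,\kappa,\delta,\alpha$, and may change between lines. High probability means probability tending to one.

The weights that we would choose if we knew $\Sigma$ are described next.

\begin{proposition}\label{prop:res}
Let $(1-\delta/2)n\le N\le n$, $\rho=N^{-1/8}$ and $\bar\tau_i=1-\norm{x_i}^2/N$. Let
\[
 Q=\Bigl(\rho I+\frac1N\sum_{i\le N}x_ix_i\T/\bar\tau_i\Bigr)^{-1},
\]
and let $Q_i$ be the same matrix with term $i$ omitted. Then
\[
 \E\tr Q\le2d,\qquad \E\bigl|x_1\T Q_1x_1-\norm{x_1}^2\bigr|\le C\rho N .
\]
\end{proposition}

\begin{proof}
Put $\delta'=\delta/2$, so that $\norm{x_i}^2\le(1-\delta')N$ and $\bar\tau_i\ge\delta'$. Let $W=\E Q_1$. For a unit vector $u$, Sherman--Morrison gives
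\[
 0\le u\T(Q_j-Q)u\le(u\T Q_jx_j)^2/(\delta'N).
\]
Thus $\norm{\E Q-W}\le C/(\rho^2N)$. The same bound applies to deleting a point from $Q_1$. By the Efron--Stein inequality and Eq.~\eqref{eq:mom}, $\mathrm{Var}(u\T Q_1u)\le C/(\rho^4N)=C\rho^4$. Since $x_1$ is independent of $Q_1$, the variable $D=x_1\T(Q_1-W)x_1/N$ has $\E D^2\le C\rho^4$. As $Q\preceq Q_1$, it now suffices to show $\norm{W-I}\le C\rho$.

Let $p=\bar\tau_1+x_1\T Wx_1/N=1+x_1\T(W-I)x_1/N$. Expanding $Q^{-1}Q=I$ and using Sherman--Morrison,
\[
 I-\rho\,\E Q=\E\frac{x_1x_1\T Q_1}{p+D}.
\]
Evaluate this at a unit eigenvector $u$ of $W$, with eigenvalue $\lambda$. Both $p$ and $p+D$ are at least $\delta'$. By H\"older's inequality, dropping $D$ costs at most $C\rho^{-1}(\E D^2)^{1/2}\le C\rho$. After that, $Q_1$ averages to $W$, so
\[
 \Bigl|\lambda\rho+\lambda\,\E\frac{(u\T x_1)^2}{p}-1\Bigr|\le C\rho .
\]
If $\lambda$ is the largest eigenvalue and $\lambda\ge1$, then $p\le1+(\lambda-1)(1-\delta')$. This gives $\lambda/p\ge1+\delta'(\lambda-1)/\lambda$, and so $\lambda-1\le C\rho$. If $\lambda$ is the smallest eigenvalue and $\lambda\le1$, then $p\ge1-(1-\lambda)(1-\delta')$. This gives $\lambda/p\le1-\delta'(1-\lambda)$, and so $1-\lambda\le C\rho$.
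\end{proof}

We need two published bounds. Under Eq.~\eqref{eq:norm}, the matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp} states that $\Pr(\norm X^2\ge tn)\le d\,(\mathrm e/t)^t$ for $t\ge1$. Oliveira's inequality~\cite[Theorem~1.1]{Oliveira} concerns $N$ i.i.d.\ vectors in $\mathbb R^k$ with identity second moment, whose unit linear forms have fourth moments at most $\kappa^4$. It states that, with probability at least $1-2\exp(-t)$, their empirical second moment matrix has all eigenvalues at least $1-C_0\kappa^2\sqrt{(k+t)/N}$, where $C_0$ is absolute.

\begin{proposition}\label{prop:design}
With high probability,
\begin{enumerate}
\item[(a)] $\norm X^2\le n\log n$;
\item[(b)] $\sum_{i\notin J}x_ix_i\T\succeq(n/\log^4n)\,I$ for all $J$ with $|J|\le n/\log n$;
\item[(c)] $\sum_i1/\tau_i\le2n/\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (a) is the Chernoff inequality with $t=\log n$.

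For (b), take $N=\lceil(1-\delta/2)n\rceil$ in Proposition~\ref{prop:res}. Since $\bar\tau_i\ge\delta/2$, the matrix $\sum_{i\le N}x_ix_i\T$ has at most $C\tr Q/\log^2n$ eigenvalues below $n/\log^2n$. With high probability this number is at most $n/\log n$. Deleting $J$ adds at most $|J|$ such eigenvalues. Let $V_J$ be the span of their eigenvectors after the deletion, so that $\dim V_J\le2n/\log n$.

At least $\delta n/3$ indices $i>N$ lie outside $J$, and these points are independent of $V_J$. By Oliveira's inequality, except with probability $2\exp(-cn)$,
\[
 \sum_{i>N,\,i\notin J}(x_i\T u)^2\ge\delta n\norm u^2/6\quad\text{for all }u\in V_J .
\]
There are $\exp(o(n))$ sets $J$, so with high probability this holds for all of them. Now take any $u=u_1+u_2$ with $u_1\in V_J$ and $u_2\perp V_J$, and put $S^2=\sum_{i\notin J}(x_i\T u)^2$. The first $N$ points give $\norm{u_2}\le S\log n/\sqrt n$. The others give $\sqrt{\delta n/6}\,\norm{u_1}\le S+\norm X\norm{u_2}$. By (a), $\norm u^2\le CS^2\log^3n/n$, which proves (b).

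For (c), take $N=n$ and put $D_i=(x_i\T Q_ix_i-\norm{x_i}^2)/n$. Let $G_i$ be $G(\bar\tau)$ without term $i$. It is invertible by (b), and $G_i^{-1}\succeq Q_i/n$. Since $1+D_i\ge\bar\tau_i\ge\delta$,
\[
 \partial_i\Lambda(\bar\tau)=\frac1{\bar\tau_i+x_i\T G_i^{-1}x_i}\le\frac1{1+D_i}\le1+|D_i|/\delta .
\]
Concavity gives $(\nabla\Lambda(\tau)-\nabla\Lambda(\bar\tau))\T(\tau-\bar\tau)\le0$. We have $\sigma\T\nabla\Lambda(\sigma)=n-d$ for every $\sigma$, and $\partial_i\Lambda(\tau)=1-\eps/\tau_i$. Therefore
\[
 2(n-d)\le\sum_i\bar\tau_i(1-\eps/\tau_i)+\sum_i\tau_i(1+|D_i|/\delta).
\]
Here $\sum\tau_i=n-d+\eps n$, $\sum\bar\tau_i=n-d+O_P(\sqrt n)$, and $\sum|D_i|=O_P(n^{7/8})$. So $\eps\delta\sum1/\tau_i\le\eps n+O_P(n^{7/8})$, and (c) follows from $1/\eps=n^{o(1)}$.
\end{proof}

We can now prove the counterpart of the identity in~\cite{ZT}: the cross-validated residuals are close to the rescaled residuals $a$. Write $U\lesssim u$ if, for some fixed $k$, we have $U\le u\log^kn$ with high probability. Put $\psi=\eps^{1/4-1/q}$. Every positive power of $\eps$ tends to zero faster than any power of $1/\log n$, and slower than any $n^{-c}$.

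\begin{proposition}\label{prop:cv}
We have
\[
 \norm{e-a}\lesssim\psi\sqrt n,\qquad \norm e_4\lesssim n^{1/4}\eps^{-1/q},\qquad |y\T e-n|\lesssim\sqrt{nK}\,\eps^{-1/q}.
\]
Moreover, $g\ge1/(2\log^4n)$ with high probability.
\end{proposition}

\begin{proof}
We start with single deletions. Proposition~\ref{prop:design}(b) shows that, with high probability,
\begin{equation}\label{eq:G}
 G'\succeq n/(2\log^4n)\cdot I
\end{equation}
whenever the deleted set is a single point or a fold. If point $i$ is deleted, this event does not involve $x_i$, and on it $\norm{(G')^{-1}x_j}\le n^{-1/2+o(1)}$. Restricted to this event, Eq.~\eqref{eq:mom} gives $\E|b_{ij}|^q\le n^{-q/2+o(1)}$ for $j\ne i$. Since $\beta_i^{q/4}\le n^{q/4-1}\sum_{j\ne i}|b_{ij}|^q$, Markov's inequality gives $\sum_i\beta_i^{q/4}\le n^{1-q/4+o(1)}$ with high probability. As $4<q\le6$,
\begin{equation}\label{eq:beta}
 \sum_i\beta_i^{3/2}\le n^{-c}.
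\end{equation}
The same argument works with all weights equal to one. In that case $1-H_{ii}=1/(1+b_{ii})\ge1/(1+\log^4n)$, and $|H_{ij}|=(1-H_{ii})|b_{ij}|\le n^{-c}$ for $j\ne i$. Since $m=n^{o(1)}$, the claim about $g$ follows.

Let $\ell_i=y_i-x_i\T\theta^{\{i\}}$ be the leave-one-out residuals of the balanced fit. By Eq.~\eqref{eq:del}, with $w$ belonging to $\{i\}$,
\[
 \ell_i=(\tau_i+b_{ii})a_i-\sum_{j\ne i}b_{ij}w_ja_j .
\]
Write this as $\ell=(D-F)a$, with $D=\diag(\tau_i+b_{ii})$. By Proposition~\ref{prop:weights} and Eq.~\eqref{eq:beta}, the squared entries of $F$ sum to at most $16\eps^{-10}\sum_i\beta_i^{3/2}\le n^{-c}$. Next, with $T=\diag(\tau)$, we have $a=My$, where
\[
 M=T^{-1}-T^{-1}XG(\tau)^{-1}X\T T^{-1},\qquad \norm M\le1/\eps,\qquad M_{ii}=1-\eps/\tau_i\in[0,1].
\]
The weights do not depend on $y$, so $\ell=(D-F)My$ holds for every $y$. The coefficient of $y_i$ in $\ell_i$ is one. Hence $|D_{ii}M_{ii}-1|\le\norm{FM}\le n^{-c}$. Multiplying $\ell_i$ by $M_{ii}$, and using that $\norm y^2\le2n$ with high probability, we obtain
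\begin{equation}\label{eq:loo}
 a_i=(1-\eps/\tau_i)\ell_i+f_i,\qquad \norm f\le n^{1/2-c}.
\end{equation}

Our second step is to bound $\ell$. For single deletions, Proposition~\ref{prop:weights} and Eq.~\eqref{eq:beta} give $|w_j|\le1$, and so $1/\tau'_j\le2/\tau_j$. A weighted fit is a projection, so by H\"older's inequality and $\tau_j\ge\eps$,
\[
 (\theta^{\{i\}})\T G'\theta^{\{i\}}\le2\sum_j\frac{y_j^2}{\tau_j}
 \le2\eps^{-2/q}\Bigl(\sum_j|y_j|^q\Bigr)^{2/q}\Bigl(\sum_j\frac1{\tau_j}\Bigr)^{1-2/q}.
\]
Proposition~\ref{prop:design}(c) and Eq.~\eqref{eq:G} now give $\max_i\norm{\theta^{\{i\}}}\lesssim\eps^{-1/q}$. Given the other points, $\ell_i$ has fourth moment at most $\kappa^4(1+\norm{\theta^{\{i\}}}^2)^2$. We apply Markov's inequality to $\sum\ell_i^4$, restricting term $i$ to the event that its own fit obeys the bound just found. This event does not involve point $i$. The result is
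\[
 \norm\ell_4\lesssim n^{1/4}\eps^{-1/q},\quad\text{that is,}\quad(\eps n)^{1/4}\norm\ell_4\lesssim\psi\sqrt n .
\]
Since $\sum(\eps/\tau_i)^4\le\sum\eps/\tau_i\le2\eps n/\delta$, Eq.~\eqref{eq:loo} implies $\norm{\ell-a}\lesssim\psi\sqrt n$.

The last step passes to folds. Let $I$ be a fold or a single point, so that $|I|\le2\eps^9n$. From $\norm w_\infty\le2/\eps$ and Eq.~\eqref{eq:del} we get $\norm w_4^4\le136\eps n$. Eqs.~\eqref{eq:del}, \eqref{eq:G} and~\eqref{eq:loo}, with Proposition~\ref{prop:design}(a), then give, uniformly in $I$,
\[
 \norm{\theta^I-\hat\theta}\le\norm{(G')^{-1}}\,\norm X\,\bigl(\norm w_4\norm\ell_4+2\norm f/\eps\bigr)\lesssim\psi .
\]
For $i$ in fold $I$ we have $e_i-\ell_i=x_i\T(\theta^{\{i\}}-\theta^I)$, and neither fit involves point $i$. The same restricted use of Markov's inequality gives $\norm{e-\ell}\lesssim\psi\sqrt n$, which proves the first claim. As $\max_I\norm{\theta^I}\lesssim\eps^{-1/q}$, it also gives the second.

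Finally, given the other folds, the products $y_ie_i$, $i\in I$, are independent. They have mean one by Eq.~\eqref{eq:norm}, and second moment at most $\kappa^4(1+\norm{\theta^I}^2)$. So $|\sum_{i\in I}(y_ie_i-1)|$ has conditional mean at most $\kappa^2\sqrt{|I|(1+\norm{\theta^I}^2)}$. Since $\sum_I\sqrt{|I|}\le\sqrt{nK}$, the third claim follows in the same way.
\end{proof}

\begin{proposition}\label{prop:main}
For every regular sequence and fixed $\alpha$, with the parameters of Eq.~\eqref{eq:par}, $\hat v/v\to1$ and $L/v\to1$ in probability.
\end{proposition}

\begin{proof}
We first reduce to Eq.~\eqref{eq:norm}. We may lower $q$ to at most $6$. Condition each point on $x_i\T\Sigma^{-1}x_i\le(1-\delta)n$. By Eq.~\eqref{eq:lev}, this changes the law of the sample by $o(1)$ in total variation. By Cauchy--Schwarz and Eq.~\eqref{eq:mom}, it multiplies the second moments of all linear forms, and hence $v$, by a uniform factor $1+o(1)$. So the new law satisfies Eq.~\eqref{eq:mom} with $2\kappa$, and the leverage bound almost surely with $\delta/2$.

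Now replace $x_i$ by $\Sigma^{-1/2}x_i$, and $y_i$ by $(y_i-x_i\T\theta^*)/\sqrt v$, all computed under the new law. If the training designs have full rank, this leaves $H$ and the weights unchanged, and divides $\hat v$ and $L$ by $v$. They have full rank with high probability by Proposition~\ref{prop:design}(b). Thus we can assume Eq.~\eqref{eq:norm}.

Since $X\T a=0$, Proposition~\ref{prop:cv} gives $\norm{He}\le\norm{e-a}\lesssim\psi\sqrt n$. With high probability $\norm r\le\norm y\le\sqrt{2n}$. Therefore both
\[
 n\hat v=y\T a=y\T e-y\T(e-a)\qquad\text{and}\qquad r\T e=y\T e-y\T He
\]
equal $n+o_P(n)$. The penalties in Eq.~\eqref{eq:L} satisfy
\[
 \eta\norm e^2\le\eps\sqrt n\,\norm e_4^2\lesssim n\eps^{1-2/q},\qquad
 \Delta\lesssim\sqrt n\,\bigl(\sqrt m\,n^{1/4}\eps^{-1/q}+\psi\sqrt n\bigr).
\]
Both are $o_P(n)$, and $\eta\to0$, so $L\to1$.
\end{proof}

It remains to show that the range of $d$ cannot be extended. The following is a variant of the hardness result in~\cite{Muller}, in a form that is informative for every ratio $d/n>1$.

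\begin{proposition}
Let $d>n$, and let $(x_0,y_0)$ be standard Gaussian, so that $v=1$. Every valid bound $L'$ satisfies $\Pr(L'=0)\ge(1-\alpha)^2(1-n/d)$.
\end{proposition}

\begin{proof}
Let $P_0$ be the law of the data matrix $Z=(X,y)$. To define $P_1$, draw a uniform unit vector $u\in\mathbb R^{d+1}$, and then draw the rows independently from $N(0,I-uu\T)$. For almost every $u$, the output is a linear function of the covariates. Validity therefore forces $P_1(L'=0)\ge1-\alpha$.

Both laws are invariant under orthogonal maps of $\mathbb R^{d+1}$, so they share the conditional law of $Z$ given $S=ZZ\T$. The matrix $S$ is Wishart, with $d+1$ degrees of freedom under $P_0$ and $d$ under $P_1$. Hence $dP_1/dP_0=(\det S)^{-1/2}\,\E_1(\det S)^{1/2}$. Under $P_1$, $\det S$ is a product of independent $\chi^2_\nu$ variables, $\nu=d-n+1,\dots,d$. Using $\E\chi_\nu^{-1}=\E\chi_\nu/(\nu-1)$ and $(\E\chi_\nu)^2\le\nu$,
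\[
 \E_0\Bigl(\frac{dP_1}{dP_0}\Bigr)^2=\prod_\nu\E\chi_\nu\,\E\chi_\nu^{-1}\le\prod_\nu\frac\nu{\nu-1}=\frac d{d-n}.
\]
By Cauchy--Schwarz, $(1-\alpha)^2\le P_0(L'=0)\,d/(d-n)$, as claimed.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Blum} A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for $K$-fold and progressive cross-validation. In \emph{COLT}, 1999.
\bibitem{Dicker} L. H. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101, 2014.
\bibitem{Ezekiel} M. Ezekiel. \emph{Methods of Correlation Analysis}. Wiley, 1930.
\bibitem{Kline} P. Kline, R. Saggio, and M. S{\o}lvsten. Leave-out estimation of variance components. \emph{Econometrica}, 88, 2020.
\bibitem{Kong} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem{Lee} Y. T. Lee and A. Sidford. Path finding methods for linear programming. In \emph{FOCS}, 2014.
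\bibitem{Louart} C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv preprint, 2018.
\bibitem{Mak} W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24, 1999.
\bibitem{Muller} M. M. M\"uller, Y. Luo, and R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. In \emph{COLT}, 2025.
\bibitem{Niu} C. Niu, Z. Liao, Z. Ling, and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. In \emph{ICML}, 2025.
\bibitem{Oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 2016.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
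\bibitem{Wasserman} L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. \emph{PNAS}, 117, 2020.
\bibitem{Zheng} S. Zheng, D. Jiang, Z. Bai, and X. He. Inference on multiple correlation coefficients with moderately high dimensional data. \emph{Biometrika}, 101, 2014.
\bibitem{ZT} I. \v{Z}liobait\.e and N. Tatti. A note on adjusting $R^2$ for using with cross-validation. arXiv preprint, 2016.
\end{thebibliography}

\end{document}
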